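\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Trading Constraints for Variables in Linearizations of Binary Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to logarithmic factors, how many constraints a linearization of a binary quadratic program needs in order to keep a strong linear programming relaxation. For $n$ variables and $\kappa$ assignment constraints, the compact linearization of Liberti and Mallach adds at most $n\kappa$ equations. We show that, in the worst case, an equally strong linear program with $M\ge n$ variables saves at most a factor of $O(\log n\log M)$. This holds even if it is tailored to the quadratic costs and its variable bounds are not counted. For the standard linearization, the exact trade-off is $\Theta(n^2/\log M)$ constraints. For the quadratic assignment problem of order $n$, it is $n^3/\log M$ up to a factor of $O(\log n)$. Moreover, we show that saving constraints can make the bound arbitrarily weak, at every level of the reformulation-linearization technique.
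\end{abstract}

\section{Introduction}

In this paper, we study binary quadratic programs (BQPs) of the form
\begin{align}
\min\;\; & f(x)+c^Tx && \text{where } f(x)=\textstyle\sum_{(i,j)\in P}d_{ij}x_ix_j \nonumber\\
\text{s.t.}\;\; & \textstyle\sum_{i\in A_k}x_i=1 && \text{for all } k\in K \label{ass}\\
& x_i\in\{0,1\} && \text{for all } i\in N=\{1,\dots,n\}. \nonumber
\end{align}
The $\kappa=|K|$ assignment constraints may overlap. Unconstrained programs are included by pairing each variable with its complement.

The standard linearization of Glover and Woolsey~\cite{GW} uses variables $y_{ij}=y_{ji}\in[0,1]$ and the inequalities
\begin{equation}\label{gw}
y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1 .
\end{equation}
A \emph{compact linearization}, due to Liberti~\cite{Lib} and Mallach~\cite{M1,M2}, instead multiplies equation $k$ by the variables of a set $B_k\subseteq N$:
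\begin{equation}\label{cmp}
\sum_{i\in A_k}y_{ij}=x_j\qquad\text{for all } j\in B_k,\ k\in K .
\end{equation}
Whenever a product $x_ix_j$ occurs in $P$ or in~\eqref{cmp}, some equation containing $x_i$ must be multiplied by $x_j$, and vice versa. Mallach~\cite{M2} proved that these at most $n\kappa$ equations imply~\eqref{gw}, also for fractional $x$. For the quadratic assignment problem (QAP) of order $n$, he obtained $n^3-n^2$ equations in place of $\Theta(n^4)$ inequalities.

The technique thus accepts additional variables in exchange for fewer constraints, that is, for a smaller simplex basis. Our subject is how far \emph{any} method can push this exchange. With $O(n)$ constraints, there are small formulations that give up strength~\cite{Glo}, and there is the exponentially large convex hull formulation with one variable per solution. The question is whether a formulation of reasonable size can be both much more compact than~\eqref{cmp} and as strong.

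We show that the answer is negative. Let $m$ be the number of constraints and $M\ge n$ the number of variables of a linear program (LP). Logarithms are to base two.
\begin{itemize}
\item For every $\kappa\le n/8$, there is a single function $f$ for which the strength of a compact linearization requires $m+n=\Omega(n\kappa/(\log n\log M))$. The factor $\log n$ disappears if $\kappa\le n^{1-\Omega(1)}$ (Theorem~\ref{thm:main}).
\item For \emph{every} BQP with disjoint sets $A_k$, we determine the number of constraints needed to imply~\eqref{gw}, up to a factor $O(\log M)$ and an additive $O(n)$ (Theorem~\ref{thm:gw}). For dense unconstrained programs, it is $\Theta(n^2/\log M)$ (Corollary~\ref{cor:gw}).
\item Level $r$ of the reformulation-linearization technique (RLT) has $O(n^{r+1})$ constraints if $\kappa=O(n)$. There are programs on which it gives the optimum, while every formulation with $m\le n^{r+1-\Omega(1)}$ and $\log M=n^{o(1)}$ gives a vanishing fraction of it for some cost vector (Theorem~\ref{thm:gap}).
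\item For the QAP, $n^{3-o(1)}$ constraints are necessary whenever $\log M=n^{o(1)}$, even for fixed quadratic costs (Theorems~\ref{thm:qap} and~\ref{thm:kb}).
\end{itemize}

\section{Related Linearization Methods and Lower Bounds}

Linearizations with $O(n)$ constraints go back to Glover~\cite{Glo}. For the QAP, their counterparts are those of Kaufman and Broeckx~\cite{KB} and of Xia and Yuan~\cite{XY}. Huber and Riedl~\cite{HR} proved the latter to be weaker than the formulation of Adams and Johnson~\cite{AJ}, which is the first level of the RLT of Sherali and Adams~\cite{SA}. Adams, Forrester and Glover~\cite{AFG} as well as Hansen and Meyer~\cite{HM} showed that $O(n)$ constraints can reproduce the optimal \emph{value} of a stronger relaxation for one given objective. We compare relaxations as a whole, as in~\cite{M2}, so that the linear term $c$ may vary.

Lower bounds for arbitrary LPs originate with Yannakakis~\cite{Yan}, whose idea of examining the supports of dual solutions we use. Fiorini et al.~\cite{FMPTW} proved that the convex hull of an unconstrained BQP needs exponentially many inequalities. Chan et al.~\cite{CLRS} and Lee et al.~\cite{LRS} related small LPs to low RLT levels. These results count all inequalities, including variable bounds. They therefore do not restrict $m$ once $M$ is large.

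The closest work known to us is by Conforti, Di Summa and Faenza~\cite{CDF}, who treat the dual question. They show that a polynomial-size formulation for the convex hull of two polytopes may need linearly many additional variables. Their proof counts facets. The corresponding count for constraints involves at most $2^n$ solutions and cannot give more than $n$, so a different argument is needed here.

\section{Bounding the Number of Constraints}

A \emph{formulation} of a BQP consists of a polyhedron
\[
\Pi=\{v\in\mathbb R^M\mid Ev=e,\ \underline v\le v\le\overline v\}
\]
and affine maps $x(v)$ and $h(v)$. Every solution $\bar x$ must have a \emph{lift}, which is a point $v\in\Pi$ with $x(v)=\bar x$ and $h(v)=f(\bar x)$. The number $m$ of constraints is the number of rows of $E$. Inequalities are written with slack variables. The variable bounds may be infinite and are not counted.

A formulation may depend in any way on $f$ and the sets $A_k$, but not on $c$. Its bound is
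\[
\LP(c)=\inf\{h(v)+c^Tx(v)\mid v\in\Pi\}.
\]
It is \emph{at least as strong} as another one if its bound is at least as large for every $c$. This is the case, in particular, if it implies the constraints of the other one.

Let $T$ and $L$ be finite sets and $H\subseteq T\times L$. Suppose that we have points $v^*\in\Pi$ and $v(\tau,\omega)\in\Pi$ for all $\tau\in T$ and $\omega\in\{0,1\}^L$. For each $(\sigma,s)\in H$, let $\phi_{\sigma s}$ be an affine function with the following properties.

\begin{cond}\label{c1}
$\phi_{\sigma s}$ is nonnegative on $\Pi$, and $\phi_{\sigma s}(v^*)=0$.
\end{cond}
\begin{cond}\label{c2}
If $\omega_s=0$, then $\phi_{\sigma s}(v(\tau,\omega))$ is positive for $\tau=\sigma$ and zero for $\tau\ne\sigma$.
\end{cond}
\begin{cond}\label{c3}
If $\omega_s=1$, then $\phi_{\sigma s}(v(\sigma,\omega))=0$.
\end{cond}

\begin{theorem}\label{thm:tool}
If Conditions~\ref{c1}--\ref{c3} hold and the gradients of the functions $\phi_{\sigma s}$ span a space of dimension at most $D$, then
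\[
m+D\;\ge\;\frac{|H|}{2\log(2M|T|)} .
\]
\end{theorem}

\begin{proof}
By Condition~\ref{c1}, $v^*$ minimizes $\phi_{\sigma s}$ over $\Pi$. LP duality gives a vector $z^{\sigma s}$ of reduced costs that differs from the gradient of $\phi_{\sigma s}$ by a combination of the rows of $E$. It satisfies $z^{\sigma s}_j>0$ only if $v_j^*=\underline v_j$, and $z^{\sigma s}_j<0$ only if $v_j^*=\overline v_j$. The matrix with rows $z^{\sigma s}$ has rank at most $m+D$. For all $v\in\Pi$,
\[
\phi_{\sigma s}(v)=\sum_{j=1}^M z_j^{\sigma s}(v_j-v_j^*),
\]
and every summand is nonnegative. Say that $v$ \emph{moves} $j$ if $v_j\ne v_j^*$. Then $\phi_{\sigma s}(v)>0$ if and only if $v$ moves some $j$ with $z_j^{\sigma s}\ne0$.

Let $F_{\sigma j}=\{s\mid(\sigma,s)\in H,\ z_j^{\sigma s}\ne0\}$ and $k=\log(2M|T|)$. Choose $\omega$ uniformly at random. With probability less than $M|T|2^{-k}=1/2$, it vanishes on some set $F_{\sigma j}$ with more than $k$ elements. By the symmetry $\omega\mapsto\mathbf 1-\omega$, the set $H'=\{(\sigma,s)\in H\mid\omega_s=0\}$ has at least $|H|/2$ elements with probability at least $1/2$. Fix an $\omega$ for which the second event occurs and the first does not.

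Consider the submatrix with rows $H'$ and with those columns $j$ that are moved by some $v(\tau,\omega)$, $\tau\in T$. By Condition~\ref{c2}, it has no zero row. Suppose that $v(\tau,\omega)$ moves $j$. By Condition~\ref{c2}, column $j$ is zero in all rows $(\sigma,s)\in H'$ with $\sigma\ne\tau$. By Condition~\ref{c3}, $\omega$ vanishes on $F_{\tau j}$, so that $|F_{\tau j}|\le k$. Hence every column has at most $k$ nonzero entries. The supports of a column basis cover all rows, so the rank is at least $|H'|/k$.
\end{proof}

To apply the theorem to a single objective, we use $f$ as a penalty. Let $\Pi_0$ be a bounded formulation on which $h\ge0$ and $x\ge0$, and let $Z\subseteq N$. Call a point of $\Pi_0$ \emph{clean} if $h=0$ and $x_i=0$ for all $i\in Z$. Call a solution clean if its lifts are. We write $[\cdot]$ for the truth value of a statement.

\begin{corollary}\label{cor:tool}
Let $x(\tau,\omega)$, for $\tau\in\Sigma$ and $\omega\in\{0,1\}^L$, be clean solutions, where $|\Sigma|\ge2$. For each $\sigma\in\Sigma$ and $s\in L$, let $\psi_{\sigma s}(x)$ be an affine function that is nonnegative at all clean points of $\Pi_0$ and satisfies
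\begin{equation}\label{pattern}
\begin{aligned}
\psi_{\sigma s}(x(\tau,\omega))&=[\tau=\sigma] &&\text{if }\omega_s=0,\\
\psi_{\sigma s}(x(\sigma,\omega))&=0 &&\text{if }\omega_s=1 .
\end{aligned}
\end{equation}
Then every formulation at least as strong as $\Pi_0$ satisfies
\[
m+n+1\;\ge\;\frac{(|\Sigma|-1)\,|L|}{2\log(2M|\Sigma|)} .
\]
\end{corollary}

\begin{proof}
For small $\eta>0$, the function
\[
\phi_{\sigma s}=h+\sum_{i\in Z}x_i+\eta\,\psi_{\sigma s}(x)
\]
is nonnegative at each of the finitely many vertices of $\Pi_0$, and hence on $\Pi_0$. This is a lower bound on $\LP(c)$ for a certain $c$. So the same expression is nonnegative on every formulation that is at least as strong. Fix $\tau^*\in\Sigma$. In such a formulation, let $v^*$ be a lift of $x(\tau^*,\mathbf0)$ and $v(\tau,\omega)$ a lift of $x(\tau,\omega)$. Theorem~\ref{thm:tool} applies with $T=\Sigma\setminus\{\tau^*\}$, $H=T\times L$ and $D=n+1$.
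\end{proof}

\section{LP Relaxation Strength of Formulations with Few Constraints}

\subsection{Formulations as Strong as a Compact Linearization}

We first consider formulations that only have to represent one function $f$. The parameter $w$ below is at most $\lceil\log n\rceil$, and it is bounded by a constant if $\kappa\le n^{1-\Omega(1)}$.

\begin{theorem}\label{thm:main}
Let $1\le\kappa\le n/8$, $q=\lfloor n/(4\kappa)\rfloor$ and $w=\lceil\log n/\log q\rceil$. There is a BQP with at most $n$ variables, at most $\kappa$ assignment constraints and $d_{ij}=1$ for all $(i,j)\in P$ that has the following property. Every formulation at least as strong as one of its compact linearizations satisfies
\[
m+n+1\;\ge\;\frac{n\kappa}{16\,w\log(2Mn)} .
\]
\end{theorem}

\begin{proof}
The claim is trivial if $\kappa\le w$. Otherwise, let $L$ be a set with $\lfloor(\kappa-1)/w\rfloor\ge\kappa/(2w)$ elements, and let $\Sigma\subseteq\{1,\dots,q\}^w$ consist of $\lfloor n/2\rfloor$ words. We use variables $\lambda_\tau$, $u_s$ and $x_{sb\rho}$ for $\tau\in\Sigma$, $s\in L$, $1\le b\le w$ and $1\le\rho\le q$. Their number is at most $n/2+\kappa+\kappa q\le n$. The constraints are
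\begin{align}
\textstyle\sum_{\tau}\lambda_\tau&=1, \label{sel}\\
u_s+\textstyle\sum_\rho x_{sb\rho}&=1\qquad\text{for all } s,b. \label{gad}
\end{align}
The function $f$ is the sum of all products $\lambda_\tau x_{sb\rho}$ with $\rho\ne\tau_b$, and $Z=\emptyset$.

Since $x_{sb\rho}$ occurs in only one equation, every compact linearization multiplies each equation~\eqref{gad} by each $\lambda_\tau$. This induces all products $\lambda_\tau u_s$ and $\lambda_\tau x_{sb\rho}$. Consequently, \eqref{sel} is multiplied by all $u_s$ and all $x_{sb\rho}$. Define
\[
\psi_{\sigma s}=\lambda_\sigma+u_s+\sum_{b}\sum_{\rho\ne\sigma_b}x_{sb\rho}-1 .
\]
Consider a clean point of the compact linearization, and write $y(\cdot,\cdot)$ for its product variables. For $\tau\ne\sigma$, choose $b$ with $\tau_b\ne\sigma_b$. As $h=0$, the product of~\eqref{gad} with $\lambda_\tau$ reads
\[
\lambda_\tau=y(\lambda_\tau,u_s)+y(\lambda_\tau,x_{sb\tau_b}).
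\]
Summing over $\tau\ne\sigma$ and using the products of~\eqref{sel} gives
\[
1-\lambda_\sigma\le u_s+\sum_b\sum_{\rho\ne\sigma_b}x_{sb\rho},
\]
that is, $\psi_{\sigma s}\ge0$.

Let $x(\tau,\omega)$ be the clean solution with $\lambda_\tau=1$, $u_s=1-\omega_s$ and $x_{sb\tau_b}=\omega_s$ for all $s,b$, the other variables being zero. With $\operatorname{dist}$ denoting the Hamming distance,
\begin{equation}\label{dist}
\psi_{\sigma s}(x(\tau,\omega))=[\tau=\sigma]+\omega_s\,(\operatorname{dist}(\tau,\sigma)-1).
\end{equation}
This implies~\eqref{pattern}. Since $|\Sigma|-1\ge n/4$, Corollary~\ref{cor:tool} gives the claim.
\end{proof}

\subsection{Formulations that Imply the Glover-Woolsey Inequalities}

If products may also occur in constraints, as in~\cite{M2}, a general-purpose linearization has to provide each of them. A \emph{product formulation} is a polyhedron $\Pi$ as above with affine maps $x(v)$ and $y(v)$, such that every solution is attained together with its products $y_{ij}=x_ix_j$, $(i,j)\in P$. Here, we obtain a bound for every instance with disjoint constraints.

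Let the sets $A_k$ partition $N$, with $|A_k|\ge2$, and let the two factors of each product belong to different sets. Let $\nu$ be the number of pairs $(i,k)$ such that $x_i$ forms a product in $P$ with some variable of $A_k$. Every compact linearization carries out these $\nu$ multiplications. If they induce no product outside $P$, then $\nu$ is the size of the smallest one.

\begin{theorem}\label{thm:gw}
Every product formulation on which $y\ge0$ and~\eqref{gw} hold satisfies
\[
m+2n\;\ge\;\frac{\nu}{16\log(2Mn)} .
\]
Conversely, there is one with $m\le\kappa+3\nu/2$ and $M=O(n^2)$.
\end{theorem}

\begin{proof}
Put each $k\in K$ into $L$ independently with probability $1/2$. In each $A_k$ with $k\notin L$, choose a random default element, and let $T\subseteq\{1,\dots,n\}$ consist of the other elements of these sets. Each of the $\nu$ pairs lies in $T\times L$ with probability at least $1/8$. Fix a choice for which the set $H$ of such pairs has at least $\nu/8$ elements.

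For $(\tau,s)\in H$, choose $j(\tau,s)\in A_s$ that forms a product with $\tau$. For $(\sigma,s)\in H$, set
\[
\phi_{\sigma s}=x_\sigma+\sum_{\tau:\,(\tau,s)\in H}\big((\tau-\sigma)^2-1\big)\,y_{\tau,j(\tau,s)} .
\]
The only negative coefficient is that of $y_{\sigma,j(\sigma,s)}$, which equals $-1$. Hence $\phi_{\sigma s}\ge0$ by~\eqref{gw}. Expanding the square shows that we may take $D=|T|+3|L|\le2n$.

Let $v^*$ lift a solution that selects all defaults. Let $v(\tau,\omega)$ lift a solution that selects $\tau$ and no other element of $T$, and that, for $(\tau,s)\in H$, selects $j(\tau,s)$ if and only if $\omega_s=1$. Conditions~\ref{c1}--\ref{c3} hold, so Theorem~\ref{thm:tool} gives the lower bound.

For the converse, consider two sets $A_k$ and $A_{k'}$ that are joined by products. Let $U\subseteq A_k$ and $U'\subseteq A_{k'}$ consist of the factors of these. Introduce $y_{ij}\ge0$ for all $(i,j)\in U\times U'$, and impose the valid inequalities
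\begin{gather*}
\sum_{j\in U'}y_{ij}\le x_i\quad(i\in U),\qquad \sum_{i\in U}y_{ij}\le x_j\quad(j\in U'),\\
\sum_{i\in U\cup U'}x_i-\sum_{i\in U}\sum_{j\in U'}y_{ij}\le1 .
\end{gather*}
In total, these are at most $\nu+\nu/2$ inequalities. For fixed $(i,j)$, the first line bounds the sum of all other product variables by the sum of $x$ over $(U\cup U')\setminus\{i,j\}$. The second line then gives $x_i+x_j-y_{ij}\le1$.
\end{proof}

\begin{remark}
Mallach~\cite{M2} derives~\eqref{gw} from the $n$ products of an equation $\sum_{i\in N}x_i=\beta$ when $\beta=2$, and notes that this fails for larger $\beta$. Some growth with $\beta$ is unavoidable. For $\beta\le n/2$, split $N$ into $\beta$ sets of size at least two, and keep the solutions that select one element from each. If all products are demanded, Theorem~\ref{thm:gw} gives $m+2n\ge n(\beta-1)/(16\log(2Mn))$.
\end{remark}

\subsection{A Scenario with an Arbitrarily Weaker LP Relaxation}

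So far, a formulation with fewer constraints might be only slightly weaker. We now show that the loss can be unbounded. Level $r$ of the RLT multiplies~\eqref{ass} by all monomials of degree at most $r$ and replaces $x_i^2$ by $x_i$. For $r=1$, this is~\eqref{cmp} with $B_k=N$ for all $k$ and with squares eliminated.

\begin{theorem}\label{thm:gap}
Fix $r\ge1$. For arbitrarily large $n$, there are a program with $f=0$ and $\kappa=O(n)$, and a set $\mathcal C\subseteq\{0,1\}^n$ of cost vectors, such that:
\begin{enumerate}
\item[(a)] For each $c\in\mathcal C$, the optimum and the level-$r$ RLT bound equal $1$.
\item[(b)] Every formulation with $\LP(c)\ge\varepsilon$ for all $c\in\mathcal C$, where $0<\varepsilon\le1$, satisfies
\[
m+n=\Omega\!\left(\frac{\varepsilon^{4r+5}\,n^{r+1}}{\log^{2r+2}(2M/\varepsilon)}\right).
\]
\end{enumerate}
The implied constants depend only on $r$.
\end{theorem}

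\begin{proof}
Let $t=2r+2$. We color a set $V$ of $R\ge t$ vertices with $t-1$ colors. For distinct $u,u'\in V$ and colors $a,a'$, we use variables $x_{ua}$ and $x_{ua,u'a'}=x_{u'a',ua}$, subject to
\[
\sum_a x_{ua}=1,\qquad \sum_{a'}x_{ua,u'a'}+\sum_{a''\ne a}x_{ua''}=1 .
\]
The solutions correspond to the colorings $\chi$ of $V$, and $n,\kappa=\Theta(R^2)$. For each $t$-element set $S\subseteq V$, let $c^S\in\mathcal C$ count the pairs in $S$ that have equal colors. By the pigeonhole principle, the optimum is $1$.

\emph{Part (a).} A feasible point of level $r$ defines a linear functional $\Lambda$ on polynomials of degree at most $r+1$. It is nonnegative on monomials, satisfies $\Lambda(1)=1$ and $\Lambda(x_i^2)=\Lambda(x_i)$, and respects the equations multiplied by polynomials of degree at most $r$. The equations imply
\[
x_{ua}=\sum_{a'}x_{ua,u'a'}\qquad\text{and}\qquad\sum_{a,a'}x_{ua,u'a'}=1 .
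\]
Multiplying the second identity by one of its variables shows that $\Lambda$ vanishes on products of two different ones. The first identity then gives $\Lambda(x_{ua}x_{u'a'})=\Lambda(x_{ua,u'a'})$.

Split $S$ into $r+1$ pairs. Weight each coloring of $S$ by the value of $\Lambda$ on the product of the $r+1$ corresponding pair variables. This is a probability distribution. Summing out the other vertices shows that any $u,u'\in S$ receive the colors $a,a'$ with probability $\Lambda(x_{ua,u'a'})$. So the cost of the point is an expected number of equally colored pairs, which is at least $1$.

\emph{Part (b).} Let $\E$ denote the average over all colorings of $V$, and let $b=\binom t2$. We proceed in four steps.

\emph{Step 1: a signed density.} For $U\subsetneq S$, let $p_U(\chi)$ be the indicator that $\chi$ is injective on $U$, scaled to have average $1$. Set
\[
\Delta_S=\sum_{U\subsetneq S}(-1)^{t-1-|U|}\,p_U,\qquad C=\max|\Delta_S| .
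\]
The constant $C$ depends only on $t$. Averaging over the color of $u\in S$ turns $p_U$ into $p_{U\setminus u}$. By cancellation, it turns $\Delta_S$ into $p_{S\setminus u}\ge0$. Hence $\E\Delta_S=1$. Choosing $u$ outside a given pair also shows that $\E[\Delta_S\,c^S(\chi)]=0$.

\emph{Step 2: few sets $S$ matter for a given function.} This step is the entropy argument of Chan et al.~\cite{CLRS}. Put
\[
\gamma=\frac{\varepsilon}{4Cb},\qquad \theta=\frac{2t\ln(M/\gamma)}{\gamma^2}.
\]
Call a function $g\ge0$ on the colorings \emph{peaked} if $\E g\le(\gamma/M)\max g$. We claim that, if $g$ is not peaked, there is a set $J(g)\subseteq V$ of at most $\theta$ vertices with
\begin{equation}\label{junta}
\E[\Delta_S\,g]\ge-C\gamma\,\E g\qquad\text{for all } S\not\subseteq J(g).
\end{equation}

Let $Y$ be a random coloring with density $g/\E g$. Define $\delta(U)=|U|\ln(t-1)-\mathrm H(Y_U)$, where $\mathrm H$ is the entropy in nats. Then $\delta(\emptyset)=0$ and $\delta(V)\le\ln(M/\gamma)$. For $u\notin U$, the increment
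\[
\delta(U\cup u)-\delta(U)=\ln(t-1)-\mathrm H(Y_u\mid Y_U)
\]
is nonnegative and nondecreasing in $U$. Start with $J=\emptyset$. As long as some $S$ and some $u\in S\setminus J$ satisfy $\delta(S)-\delta(S\setminus u)>\gamma^2/2$, add $S$ to $J$. Each round raises $\delta(J)$ by more than $\gamma^2/2$, so finally $|J|\le\theta$.

Now let $u\in S\setminus J$, and obtain $Y'_S$ from $Y_S$ by recoloring $u$ uniformly. The relative entropy of $Y_S$ with respect to $Y'_S$ equals $\delta(S)-\delta(S\setminus u)\le\gamma^2/2$. By Pinsker's inequality, the two distributions have $\ell_1$-distance at most $\gamma$. Since $\Delta_S(Y'_S)$ has nonnegative mean by Step~1, \eqref{junta} follows.

\emph{Step 3: reduced costs.} Fix a lift $v(\chi)$ of each coloring. Let $z^S$ be the reduced costs of an optimal dual solution for $c^S$. These vectors lie in the span of the rows of $E$ and the gradients of $h,x_1,\dots,x_n$, which has dimension at most $m+n+1$. By duality,
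\begin{equation}\label{slack}
c^S(\chi)-\LP(c^S)=\sum_{j:\,z_j^S\ne0}|z_j^S|\,g_j^S(\chi),
\end{equation}
where $g_j^S=v_j-\underline v_j$ if $z_j^S>0$, and $g_j^S=\overline v_j-v_j$ if $z_j^S<0$. All summands are nonnegative, and their sum is at most $b$.

Let $I_S$ consist of those $j$ in~\eqref{slack} for which $g_j^S$ is not peaked and $S\subseteq J(g_j^S)$. Since $g_j^S$ is one of only two functions, each $j$ belongs to at most $2\theta^t$ sets $I_S$.

Multiply~\eqref{slack} by $\Delta_S$ and average. The left hand side becomes $-\LP(c^S)\le-\varepsilon$. Each peaked summand contributes at least $-Cb\gamma/M$. By~\eqref{junta}, the other summands outside $I_S$ together contribute at least $-Cb\gamma$. Hence the summands in $I_S$ contribute at most $-\varepsilon/2$.

Let $\mu_j=\E|v_j-\E v_j|$, which does not depend on $S$. Since $g_j^S\ge0$ and $\E\Delta_S=1$, we have $\E[\Delta_Sg_j^S]\ge-C\mu_j$ and $\mu_j\le2\,\E g_j^S$. Therefore,
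\begin{equation}\label{mass}
\sum_{j\in I_S}|z_j^S|\,\mu_j\ge\frac{\varepsilon}{2C},\qquad \sum_{j=1}^M|z_j^S|\,\mu_j\le2b .
\end{equation}

\emph{Step 4: rank.} Define a square matrix $G$ of order $\binom Rt$ by
\[
G_{SS'}=\sum_{j\in I_{S'}}z_j^S\,\mu_j\operatorname{sign}(z_j^{S'}).
\]
Its rank is at most $m+n+1$. By~\eqref{mass}, its diagonal entries are at least $\varepsilon/(2C)$, and the absolute values in each row sum to at most $4b\theta^t$. The latter number bounds the modulus of every eigenvalue. The trace is the sum of at most $m+n+1$ nonzero eigenvalues, so
\[
m+n+1\;\ge\;\binom Rt\frac{\varepsilon}{8Cb\,\theta^t}.
\]
Since $R^t=\Theta(n^{r+1})$ and $\theta=O(\varepsilon^{-2}\log(2M/\varepsilon))$, this proves (b).
\end{proof}

\section{Obtaining a More Compact Linearization}\label{s:upper}

We now show that the logarithmic dependence on $M$ cannot be removed. The construction uses the familiar idea of giving a variable to each configuration of a small part of the problem.

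\begin{theorem}\label{thm:upper}
Let the sets $A_k$ partition $N$ and have at most $q$ elements each, and let $1\le b<\kappa$ be an integer. There is a product formulation with
\[
m\le\kappa+n\kappa/b\qquad\text{and}\qquad M\le n+\kappa^2q^{2b}
\]
on which $y\ge0$, \eqref{gw} and~\eqref{cmp} hold, the latter with $B_k=N$ for all $k$.
\end{theorem}

\begin{proof}
Keep $x$ and~\eqref{ass}, and split $K$ into $\lceil\kappa/b\rceil\ge2$ blocks of at most $b$ constraints. For each pair of blocks, introduce a nonnegative variable for every way to select one element from each of their sets. For every element $i$ of these sets, require that the variables whose selection contains $i$ sum to $x_i$. Each $i$ occurs in fewer than $\kappa/b$ such equations.

By~\eqref{ass}, the variables of a pair of blocks form a probability distribution with marginals $x$. For each $\{k,k'\}\subseteq K$, fix a pair of blocks containing it. For $i\in A_k$ and $j\in A_{k'}$, let $y_{ij}$ be the probability that both are selected there. This is a linear function of the new variables, and it satisfies~\eqref{gw} and~\eqref{cmp}.
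\end{proof}

\begin{corollary}\label{cor:gw}
Let $n^3\le M\le2^{n/100}$, and consider $n$ unconstrained binary variables with all their products. The least number of constraints of a product formulation that has at most $M$ variables and implies $y\ge0$ and~\eqref{gw} is $\Theta(n^2/\log M)$.
\end{corollary}

\begin{proof}
After adding complements, Theorem~\ref{thm:gw} gives $m+4n\ge n(n-1)/(16\log(4Mn))$. For large $n$, the right hand side is at least $6n$, which yields the lower bound. For the upper bound, use Theorem~\ref{thm:upper} with $q=2$ and $b=\lfloor(\log M)/8\rfloor$.
\end{proof}

\begin{remark}
For its own instances, Theorem~\ref{thm:main} is tight up to a factor $O(\log n)$. Split $L$ into blocks of size $b$. For each block, use a distribution on the pairs of a word $\tau$ and a binary solution of the block's equations~\eqref{gad}, with marginals $\lambda$, $u$ and $x$. This takes $O(n+n\kappa/(wb))$ constraints and $n^{O(b)}$ variables. The bound always equals the optimum, since the blocks can be sampled independently once $\tau$ has been drawn.
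\end{remark}

\section{Applications}

We turn to the QAP, the principal example in~\cite{Lib,M2}. In this section, $n$ is the number of items and of locations, so there are $n^2$ variables $x_{ip}$.

\subsection{Quadratic Assignment Problem}

The smallest linearization in~\cite{M2} has variables $y_{ipjq}=y_{jqip}\in[0,1]$ for $i\ne j$ and $p\ne q$. Up to exchanging items and locations, it adds only the $n^3-n^2$ equations
\begin{equation}\label{qap}
\sum_{q\ne p}y_{ipjq}=x_{ip}\qquad\text{for all } p \text{ and all } i\ne j .
\end{equation}
The Adams-Johnson formulation contains~\eqref{qap}, so the following lower bound applies to its strength as well.

\begin{theorem}\label{thm:qap}
Let $n^5\le M\le2^{n/100}$. There are quadratic costs in $\{0,1\}$ for which every formulation with at most $M$ variables that is at least as strong as~\eqref{qap} has $\Omega(n^3/\log M)$ constraints. For arbitrary costs, $O(n^3\log n/\log M)$ constraints suffice.
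\end{theorem}

\begin{proof}
Let $R=\lfloor(n-1)/3\rfloor$, $L=\mathbb Z_R$, $\Sigma=\mathbb Z_R^2$ and $Z=\emptyset$. Name $2R$ of the items $i_u$ and $j_s$, for $u,s\in\mathbb Z_R$. Name $3R+1$ of the locations $o$, $(1,p)$, $(2,p)$ and $(3,p)$, for $p\in\mathbb Z_R$. For $u,b,s\in\mathbb Z_R$, let
\[
C_{ubs}=\{(2,s+b)\}\cup\{(3,s+a)\mid a\ne u\}.
\]
Placing $i_u$ at $(1,u+b)$ and $j_s$ outside $C_{ubs}$ costs $1$. All other quadratic costs are zero. For $\sigma=(u,b)$, define
\[
\psi_{\sigma s}=\sum_{q\in C_{ubs}}x_{j_sq}-x_{i_u,(1,u+b)} .
\]
At a clean point, \eqref{qap} expresses $x_{i_u,(1,u+b)}$ as the sum of its product variables with $x_{j_sq}$, $q\in C_{ubs}$. Again by~\eqref{qap}, each of these is at most $x_{j_sq}$. So $\psi_{\sigma s}\ge0$.

For $\tau=(a,b')$, the solution $x(\tau,\omega)$ places
\begin{itemize}
\item $i_a$ at $o$, and each $i_u$ with $u\ne a$ at $(1,u+b')$;
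\item $j_s$ at $(2,s+b')$ if $\omega_s=0$, and at $(3,s+a)$ if $\omega_s=1$;
\item the remaining items at the remaining locations.
\end{itemize}
It has quadratic cost zero. If $\omega_s=0$, then
\[
\psi_{\sigma s}=[b'=b]-[b'=b\text{ and }a\ne u]=[\tau=\sigma].
\]
If $\omega_s=1$ and $\tau=\sigma$, all variables in $\psi_{\sigma s}$ are zero. Corollary~\ref{cor:tool} gives
\[
m+n^2+1\;\ge\;\frac{R^3-R}{2\log(2MR^2)} .
\]
For large $n$, the right hand side exceeds $3n^2/2$, and the lower bound follows.

For the upper bound, apply the construction of Theorem~\ref{thm:upper} to the $n$ equations of the items, with $b=\lfloor\log M/(5\log n)\rfloor$. Admit only selections with distinct locations, and keep the $n$ equations of the locations.
\end{proof}

\subsection{Koopmans-Beckmann Instances}

In most applications, the cost of $x_{ip}x_{jq}$ is the product of a flow $\alpha_{ij}$ and a distance $\beta_{pq}$. The input then has only $O(n^2)$ entries, and one might hope for correspondingly few constraints. For the strength of the Adams-Johnson formulation, this is impossible. That formulation adds to~\eqref{qap} the equations $\sum_{j\ne i}y_{ipjq}=x_{ip}$ for all $i$ and $p\ne q$.

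\begin{theorem}\label{thm:kb}
There are matrices $\alpha,\beta\in\{0,1\}^{n\times n}$ for which every formulation at least as strong as that of Adams and Johnson satisfies
\[
m+n^2=\Omega\!\left(\frac{n^3}{\log n\,\log(Mn)}\right).
\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Identify both items and locations with the nodes of a digraph, so that $x_{ip}$ is the arc $i\to p$. Let $k=\lfloor\log(n/4)\rfloor$, $\Sigma=\{0,1\}^{2k}$ and $|L|=\lfloor n/(25k)\rfloor$. The following arcs are \emph{allowed}, and $Z$ consists of all others.
\begin{itemize}
\item There are a node $o$ and two copies $W,W'$ of $\{0,1\}^k$, with arcs $o\to a\to b\to o$ for all $a\in W$ and $b\in W'$. We call $a\to b$ a \emph{root arc} and identify it with the word $\tau=ab\in\Sigma$.
\item For $s\in L$, $1\le i\le2k$ and $\rho\in\{0,1\}$, there are arcs $g_{si}\to p_{si\rho}\to p'_{si\rho}\to g_{s,i+1}$, where $g_{s,2k+1}=g_{s1}$. We denote the middle arc by $e_{si\rho}$.
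\item There is a loop at each of the $n$ nodes except $o$.
\end{itemize}
The named nodes number $1+2^{k+1}+10k|L|\le n$.

For $a\in W$, let $\alpha(a,p_{si\rho})=1$ unless $i\le k$ and $a_i=\rho$. For $b\in W'$, let $\beta(b,p'_{si\rho})=1$ unless $i>k$ and $b_{i-k}=\rho$. All other entries are zero. Then two allowed arcs cause a cost if and only if they are a root arc $\tau$ and an arc $e_{si\rho}$ with $\rho\ne\tau_i$.

Every permutation consisting of allowed arcs contains exactly one root arc $\tau$. If its cost is zero, then, on the nodes with index $s$, it uses either only loops ($\omega_s=0$) or the cycle through all arcs $e_{si\tau_i}$ ($\omega_s=1$). These are the clean solutions $x(\tau,\omega)$. The functions
\[
\psi_{\sigma s}=x_\sigma+x_{g_{s1}g_{s1}}+\sum_{i=1}^{2k}x_{e_{s,i,1-\sigma_i}}-1
\]
satisfy~\eqref{dist}. So they satisfy~\eqref{pattern} and are nonnegative at all clean solutions. It remains to show that, at a clean point of the Adams-Johnson formulation, $x$ is a convex combination of clean solutions.

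For an arc $e$, let $Y^e$ be the matrix $(y_{ee'})_{e'}$, completed by $y_{ee}=x_e$ and by zeros. All its row and column sums equal $x_e$. Since $y_{ee'}\le x_{e'}$, it is supported on allowed arcs. By Birkhoff's theorem, it is a nonnegative combination, of total weight $x_e$, of allowed permutations containing $e$. Each of these has exactly one root arc, so $x_e=\sum_\tau y_{e\tau}$. By symmetry of $y$, this means $x=\sum_\tau Y^\tau$, where $\sum_\tau x_\tau=1$.

Since $h=0$, no permutation in the decomposition of $Y^\tau$ contains an arc that causes a cost together with $\tau$. Hence all these permutations are clean. Corollary~\ref{cor:tool} now applies, with $(|\Sigma|-1)|L|=\Omega(n^3/\log n)$.
\end{proof}

\section{Conclusion}

We have shown that, in a strong linearization, additional variables can replace constraints only at a logarithmic rate. Among formulations of polynomial size, the $n\kappa$ equations of the compact linearization and the $n^3-n^2$ equations for the QAP are optimal in the worst case up to logarithmic factors, even against formulations designed for one quadratic function. For disjoint assignment constraints, we obtained a corresponding statement on the Glover-Woolsey inequalities for every instance. For overlapping constraints, saving a polynomial factor can cost almost the entire bound.

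Three questions remain open. The bounds in Theorem~\ref{thm:qap} differ by a factor $\log n$. We do not know whether an unbounded loss as in Theorem~\ref{thm:gap} occurs for the QAP. Finally, Corollary~\ref{cor:gw} concerns formulations that provide the products, and we do not know how many constraints the Glover-Woolsey strength requires for a single unconstrained quadratic function.

\end{document}
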